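\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gb}[1]{\langle #1\rangle}
\newcommand{\avg}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Microscopic Decoupling of Gaussian Linear Vector Channel with
Dependent Inputs: Uniform Bounds and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the decoupling principle of a linear vector channel
holds for arbitrary functions of an input vector with dependent elements.
We assume an i.i.d.\ Gaussian channel matrix, Gaussian noise, Bayes-optimal
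detection, and a power-limited, information-stable prior.
We prove that, in the large-system limit, every finite-valued function of the
input, from one bit to a whole codeword, is detected at least as reliably as
over a bank of scalar Gaussian channels at any signal-to-noise ratio below the
minimizers of the replica potential.
Conversely, whatever is detected with vanishing error is also detected with
vanishing error over the scalar channels at any ratio above these minimizers.
If the minimizer is unique and the inputs are binary, the two error
probabilities agree for all but a vanishing fraction of users.
They need not agree for every user: we construct a prior under which one user
is almost error-free on the vector channel and almost undetectable on the
scalar channels.
\end{abstract}

\section{Introduction}
The \emph{decoupling principle} is the standard description of large
code-division multiple-access (CDMA) and multi-input multi-output (MIMO)
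systems. It says that a linear channel with a large random matrix behaves like
a bank of independent scalar Gaussian channels with an effective
signal-to-noise ratio (SNR). It was found for linear receivers in~\cite{TH},
and for optimal detectors, by the replica method, in~\cite{Ta,GV}.
For i.i.d.\ inputs, the resulting formulas for the mutual information and the
minimum mean squared error (MMSE) are now theorems~\cite{RP,BMDK,BKMMZ}.

These results concern \emph{macroscopic} quantities, normalized by the number
of users. So do rigorous results that allow dependent inputs, such
as~\cite{BMN,CX}. Nakamura and Tanaka~\cite{NT} asked whether the principle
also describes \emph{microscopic} quantities. They gave a replica argument
that it does for a fixed number of inputs that are independent of all the
others. Rigorous microscopic results are known for sparse matrices with
independent inputs~\cite{GW}, and for log-concave posteriors with an i.i.d.\
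postulated prior~\cite{SS}. None of these covers the quantities that matter
when the input is coded. An information bit may depend on the whole input
vector, and neither its error probability nor the block error probability is
determined by an average over users.

In this paper we compare the vector channel with the scalar channels for all
such quantities at once. We treat Gaussian matrices, Gaussian noise,
Bayes-optimal detection and power-limited, information-stable priors, and we
do not assume replica symmetry. One half of the principle holds without
exception: the performance on the scalar channels, at any SNR below the
replica value, is guaranteed on the vector channel. The other half holds with
a power-law loss in the error probability, and an example shows that this loss
is unavoidable. To our knowledge, these are the first decoupling results that
hold uniformly over all functions of a dependent input.

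\section{Linear Vector Channel}
\label{sec:model}
We consider a channel with input $x_0\in\RR^K$ and outputs
\begin{equation}
y_\mu=\frac{h_\mu^Tx_0}{\sqrt K}+\sigma\nu_\mu,\qquad \mu=1,\ldots,N,
\end{equation}
where $h_\mu\sim\NN(0,I_K)$ and $\nu_\mu\sim\NN(0,1)$ are independent.
The detector knows the prior $P_K$ of $x_0$, the noise level $\sigma>0$, and
the matrix $H$ with rows $h_\mu^T/\sqrt K$. The large-system limit is
$K\to\infty$ with $N/K\to\alpha\in(0,\infty)$.

We represent the bank of $K$ scalar Gaussian channels with SNR $t$ as
\begin{equation}
z_t=t\,x_0+B_t,
\end{equation}
where $B$ is a standard Brownian motion in $\RR^K$. Logarithms are natural,
and $|\cdot|$ is the Euclidean or Frobenius norm. We assume the following.
\begin{itemize}
\item Power constraint: $|x_0|^2\le K$.
\item Information stability: there is a deterministic function $i$ such that,
for every $t>0$,
\begin{equation}
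\frac1K\log\frac{p(z_t|x_0)}{p(z_t)}\to i(t)\quad\text{in probability}.
\label{eq:stable}
\end{equation}
\end{itemize}
The second assumption involves the scalar channels only. It holds for i.i.d.\
inputs in $[-1,1]$. It also holds, along a subsequence, for the uniform
distributions on \emph{any} sequence of binary linear codes in $\{\pm1\}^K$
(Section~\ref{sec:codes}).

A \emph{target} is any finite-valued random variable $U$, or any random vector
$f$ in the unit ball of some $\RR^J$, defined jointly with $x_0$.
The randomness of the channels is independent of $x_0$ and the target.
For an observation $X$, let $\Pe(U|X)$ be the smallest probability of error in
guessing $U$, and let $\mmse(f|X)=\EE|f-\EE[f|X]|^2$.
These quantities include the average over $H$.

\section{Main Results}
The replica potential is
\begin{equation}
\mathcal F(\gamma)=i(\gamma)+\alpha\,\ell(\gamma/\alpha),\qquad
\ell(g)=\tfrac12\bigl(\sigma^2g-1-\log(\sigma^2g)\bigr).
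\end{equation}
Since $i$ is concave, it is differentiable at every minimizer $\gamma^*$ of
$\mathcal F$, and $\gamma^*=\alpha/(\sigma^2+2i'(\gamma^*))$.
We fix $0<\gamma_-<\gamma_+$ such that all global minimizers of $\mathcal F$
lie in $(\gamma_-,\gamma_+)$. If the minimizer is unique, both numbers can be
taken arbitrarily close to it.

\begin{theorem}
\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, there are a sequence
$\epsilon_K\to0$ and an exponent $\kappa\in(0,1]$ such that, for every $K$ and
every target $U$,
\begin{align}
\Pe(U|y,H)&\le\Pe(U|z_{\gamma_-})+\epsilon_K,\label{eq:direct}\\
\Pe(U|z_{\gamma_+})&\le6\,\Pe(U|y,H)^{\kappa}+\epsilon_K.\label{eq:converse}
\end{align}
Both inequalities also hold with $\mmse(f|\cdot)$ in place of $\Pe(U|\cdot)$,
for every target $f$. The exponent depends only on $\alpha$, $\sigma$, $i$ and
$\gamma_\pm$.
\end{theorem}

The sequence $\epsilon_K$ does not depend on the target or on its number of
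values. No smoothness of $i$ is needed, and $\mathcal F$ may have other local
minima. If $f=f(x_0)$ and $x$ is a posterior sample, then
$\EE[f(x_0)^Tf(x)]=\EE|f|^2-\mmse(f|y,H)$. The theorem therefore bounds the
joint distribution of input and estimate studied in~\cite{NT}, now for all $K$
elements together.

In two situations the comparison has no loss in either direction.

\begin{theorem}
\label{thm:exact}
Under the assumptions of Section~\ref{sec:model}, the following hold.
\begin{enumerate}
\item[(a)] If $U$ takes $J=J_K$ values, where $J\to\infty$ and $\log J=o(K)$,
then
\[
I(U;z_{\gamma_-})-o(\log J)\le I(U;y,H)\le I(U;z_{\gamma_+})+o(\log J).
\]
\item[(b)] If $x_0\in\{\pm1\}^K$ and $\mathcal F$ has a unique minimizer
$\gamma^*$, then
\[
\frac1K\sum_{k=1}^K\bigl|\Pe(x_{0k}|y,H)-\Pe(x_{0k}|z_{\gamma^*})\bigr|\to0 .
\]
\end{enumerate}
\end{theorem}

For an individual user, equality can fail almost completely.

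\begin{theorem}
\label{thm:counter}
For every $\epsilon\in(0,1)$ there are $\alpha$, $\sigma$ and $i$, with a
unique minimizer $\gamma^*$ of $\mathcal F$, such that the following holds.
For every $\theta\ge1$ there are priors on $\{\pm1\}^K$ that
satisfy~\eqref{eq:stable} and
\[
\limsup_{K\to\infty}\Pe(x_{01}|y,H)\le e^{-\theta^2/\epsilon},\qquad
\liminf_{K\to\infty}\Pe(x_{01}|z_{\gamma^*/\epsilon})
\ge\max\bigl\{\tfrac12-\epsilon\theta,\ \tfrac14e^{-\epsilon\theta^2}\bigr\}.
\]
\end{theorem}

The case $\theta=1$ shows that the independence assumption of~\cite{NT} cannot
be dropped. Letting $\theta\to\infty$ shows that \eqref{eq:converse}, with
$\gamma_+=\gamma^*/\epsilon$, forces $\kappa\le\epsilon^2$.
The power law therefore cannot be replaced by a linear bound.

Theorem~\ref{thm:main} also transfers coding theorems. Let $C_{\rm b}(\gamma)$
be the capacity of the binary-input scalar Gaussian channel. Then
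$C^*=\min_\gamma\{C_{\rm b}(\gamma)+\alpha\ell(\gamma/\alpha)\}$ is Tanaka's
formula~\cite{Ta} for the vector channel.

\begin{corollary}
\label{cor:codes}
Consider binary linear codes of length $K$ whose rates tend to $R\in(0,C^*)$.
Suppose that their block error probability on the scalar channels vanishes
whenever $C_{\rm b}(\gamma)>R$. Then it also vanishes on the vector channel,
under maximum-likelihood decoding.
\end{corollary}

By~\cite{AS}, this applies to Reed--Muller codes.

The proof exchanges the rows of $H$, one at a time, for SNR on the scalar
channels. Interpolations of this kind are standard for the free
energy~\cite{BM,BKMMZ}. We apply one to the risk of an arbitrary target, which
requires an accuracy of $o(1/K)$ per row. Two auxiliary steps follow earlier
work. Lemma~\ref{lem:row}(a) is a variant of the conditional central limit
theorem of~\cite{Re,RP}. Lemma~\ref{lem:macro} is the macroscopic replica
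formula, obtained by the methods of~\cite{BM,Mo}. We prove both in the form
that we need, and do not claim them as contributions.

\section{Derivation of the Theorems}

\subsection{Interpolating channel}
For $n\le(\alpha+1)K$ and $t\ge0$, let $D=D_{n,t}$ consist of $n$ rows
$(h_\mu,y_\mu)$ and the path $(z_r)_{r\le t}$. Let $\gb{\cdot}$ denote the
posterior average given $D$, and let $x^1,x^2,\ldots$ be independent posterior
samples, or replicas. Given $D$, the true input is distributed as one more
replica. We write
\begin{gather*}
m=\gb{x},\qquad \dot x=x-m,\qquad \Sigma=\gb{\dot x\dot x^T},\qquad
V=\tr\Sigma/K,\qquad s=\sigma^2+V,\\
S_{ll'}=\dot x^l\cdot\dot x^{l'}/K,\qquad w_l=S_{ll}-V,\qquad
Y=\gb{S_{12}^2}+\gb{w_1^2}.
\end{gather*}
Then $V\le1$, $\gb{S_{12}}=0$, and
$\|\Sigma\|_{\rm op}^2\le\tr\Sigma^2=K^2\gb{S_{12}^2}$.
Let $\iota(n,t)=\log[p(D|x_0)/p(D)]$ be the information density.

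For fixed $n$, the process $W_t=z_t-\int_0^tm\,dr$ is a Brownian motion.
For a bounded function $\psi$ of the input and the target, the filtering
equation is $d\gb{\psi}=\gb{\psi\dot x}\cdot dW$~\cite{LS}. Together with
Girsanov's formula, it gives the known identities (see~\cite{GSV,El})
\begin{gather}
d\iota=\tfrac12|x_0-m|^2dt+(x_0-m)\cdot dB,\label{eq:girsanov}\\
\partial_t\EE\iota=\tfrac K2\EE V,\qquad
\partial_t\EE V=-K\,\EE\gb{S_{12}^2}.\label{eq:immse}
\end{gather}
We also use Stein's inequality~\cite{St}: a smooth vector field
$\psi=\psi(B_t)$ with bounded derivatives satisfies
\begin{equation}
\EE(\psi\cdot B_t-t\operatorname{div}\psi)^2
\le t\,\EE|\psi|^2+t^2\,\EE|\nabla\psi|^2.
\label{eq:stein}
\end{equation}
Constants $C$, and those implied by $O(\cdot)$, depend only on $\alpha$,
$\sigma$ and the parameters $t_0$ and $\Lambda$ introduced below.

\subsection{Average over one row}
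Fix $D$, take a new row $(h,y)$, and put $\tilde y=y-h\cdot m/\sqrt K$.
Let $Q$ be the law under which $h\sim\NN(0,I_K)$ and $\tilde y\sim\NN(0,s)$
are independent. Write $\NN_R$ for the centered Gaussian density with
covariance $R$. The law of $(h,\tilde y)$ given $D$ is $\gb{L}\,dQ$, where
\[
L(x)=\NN_{\sigma^2}(\tilde y-h\cdot\dot x/\sqrt K)\big/\NN_s(\tilde y).
\]
For a set $\mathcal I$ of replica indices, integration over $h$ gives
\begin{equation}
\Gamma_{\mathcal I}:=\EE_Q\prod_{l\in\mathcal I}L(x^l)
=\int\NN_{R_{\mathcal I}}(y,\ldots,y)\,\NN_s(y)^{1-|\mathcal I|}\,dy,
\label{eq:Gamma}
\end{equation}
where $R_{\mathcal I}$ has diagonal entries $s+w_l$ and off-diagonal entries
$S_{ll'}$. For two replicas, whenever the radicand is positive,
\begin{equation}
\Gamma_{12}=\frac{s}{\sqrt{(s-S_{12})^2-w_1w_2}}.
\label{eq:Gamma2}
\end{equation}
Put $\varphi(v)=\frac12\log(1+v/\sigma^2)$.

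\begin{lemma}
\label{lem:row}
The following hold for every prior that satisfies the power constraint.
\begin{enumerate}
\item[(a)] Under the posterior, $0\le\varphi(V)-I(x;y|h)\le CY$.
\item[(b)] For $0<t_0\le t'<t''$,
\begin{equation}
K\int_{t'}^{t''}\EE Y\,dt\le C\bigl(t''-t'+\EE V(n,t')-\EE V(n,t'')\bigr).
\label{eq:intY}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Since $\EE[\tilde y^2|D]=s$, the difference equals the relative entropy of
$\gb{L}\,dQ$ with respect to $Q$. For a single $x$, the relative entropy of
$L(x)\,dQ$ is at most $C$. Let $\mathcal T$ be the set of $x$ with
$|w|\le\sigma^2/4$. Its complement has posterior mass $p\le CY$, so we may
assume $p\le1/2$.

By convexity, the relative entropy is at most
$Cp+\gb{\Gamma_{12}-1}_{\mathcal T}$. The last term is the $\chi^2$-divergence
for the posterior conditioned on $\mathcal T$.
On $\mathcal T\times\mathcal T$ we have $s-S_{12}\ge3\sigma^2/4$, so
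$\Gamma_{12}-1=S_{12}/s+O(S_{12}^2+w_1^2+w_2^2)$. Finally,
$\gb{S_{12}}_{\mathcal T}=|\gb{\dot x}_{\mathcal T}|^2/K\le Cp^2$, because
$\gb{\dot x}=0$.

(b) From $z_t-tm=B_t+t\dot x_0$ we obtain
\[
t^2|\dot x_0|^2=\bigl(|z_t-tm|^2-tK+2t^2\tr\Sigma\bigr)
-\bigl(|B_t|^2-tK\bigr)-2t\bigl(B_t\cdot\dot x_0+t\tr\Sigma\bigr).
\]
The first term is a function of $D$, and the second has mean square $2t^2K$.
To the third we apply~\eqref{eq:stein}, given $x_0$ and the rows, with
$\psi=x_0-m$ and $\nabla\psi=-\Sigma$. This gives
$\EE\gb{w_1^2}\le C(K^{-1}+\EE\gb{S_{12}^2})$. Now use~\eqref{eq:immse}.
\end{IEEEproof}

\subsection{Concentration of overlaps}
The next lemma says that overlaps concentrate wherever the information density
is nearly linear in $t$.

\begin{lemma}
\label{lem:overlap}
Let $0<\eta\le t$, $0<\delta<1$ and $v\in[0,1]$. Suppose that, outside an
event of probability $\pi$, both $\iota(n,t)-\iota(n,t-\eta)$ and
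$\iota(n,t+\eta)-\iota(n,t)$ are within $\delta^2\eta K$ of $v\eta K/2$. Then
\begin{equation}
\EE\bigl\langle\one\{|S_{11}-v|+|S_{12}|>C\delta\}\bigr\rangle
\le C\delta^{-2}\pi',\qquad \pi'=\pi+e^{-\delta^4\eta K/32}.
\end{equation}
If $U$ takes $J$ values, the same holds for the posterior given $(D,U)$, with
$J\pi'$ in place of $\pi'$.
\end{lemma}

\begin{IEEEproof}
Let $\hat m$ be the average of the posterior means over the times
$[t-\eta,t]$. On this interval the martingale in~\eqref{eq:girsanov} has
quadratic variation at most $4\eta K$. By convexity, outside an event of
probability $C\pi'$,
\begin{equation}
|x_0-\hat m|^2\le(v+4\delta^2)K.
\label{eq:A}
\end{equation}

Next let $m'$ be any function of $D$ and of independent randomness, with
$|m'|\le3\sqrt K$. Let $q$ be the density of $\NN(\eta m',\eta I_K)$, and let
$\zeta=z_{t+\eta}-z_t$. Then
\[
\iota(n,t+\eta)-\iota(n,t)
=\tfrac\eta2|x_0-m'|^2+(x_0-m')\cdot(B_{t+\eta}-B_t)
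+\log\frac{q(\zeta)}{p(\zeta|D)}.
\]
The ratio in the last term has mean one. Hence each of the last two terms
exceeds $\delta^2\eta K$ with probability at most $\pi'$. Outside an event of
probability $C\pi'$, we get
\begin{equation}
|x_0-m'|^2\ge(v-6\delta^2)K.
\label{eq:B}
\end{equation}

Take $m'=m$. By Markov's inequality, outside an event of probability
$C\delta^{-2}\pi'$, the conditional probability given $D$ that \eqref{eq:A} or
\eqref{eq:B} fails is at most $\delta^2$. For such $D$,
\[
V\ge v-7\delta^2,\qquad
V+|m-\hat m|^2/K=\gb{|x-\hat m|^2}/K\le v+8\delta^2 .
\]
Thus $|m-\hat m|^2\le15\delta^2K$. Together with \eqref{eq:A} and
\eqref{eq:B}, this shows that $|\dot x_0|^2/K$ is within $C\delta$ of $v$.

Now take $m'=\hat m\pm\delta\dot x^2$. Subtracting \eqref{eq:A} from
\eqref{eq:B} gives $|(x_0-\hat m)\cdot\dot x^2|\le7\delta K$, and hence
$|\dot x_0\cdot\dot x^2|\le C\delta K$. This proves the first assertion.

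For the second, form for each value $u$ the mean and a fresh sample of the
posterior given $D$ and $U=u$. Apply~\eqref{eq:B} to the resulting $3J$
vectors $m'$, and take a union bound. The rest of the argument is unchanged,
with conditioning on $(D,U)$.
\end{IEEEproof}

\subsection{Macroscopic limit}
Define
\begin{equation}
j(a,t)=\min_{g>0}\{i(t+ag)+a\ell(g)\}.
\label{eq:j}
\end{equation}
Note that $\varphi(v)=\min_{g>0}\{gv/2+\ell(g)\}$, with the minimum attained
at $g=1/(\sigma^2+v)$.

\begin{lemma}
\label{lem:macro}
There are sets $E_K$ with $P_K(E_K)\to1$ such that the following holds under
the prior $P_K(\cdot|E_K)$. For all $T,\epsilon>0$ there is $c>0$ such that,
for large $K$, all $n\le(\alpha+1)K$ and all $t\le T$,
\[
\PP\bigl(|\iota(n,t)/K-j(n/K,t)|>\epsilon\bigr)\le e^{-cK},\qquad
|\EE\iota(n,t)/K-j(n/K,t)|\le\epsilon .
\]
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: concentration given the input.}
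With $H$ and $\nu$ restricted to $n$ rows,
\[
\iota=-\log\int\exp\Bigl\{\tfrac12|\nu|^2
-\tfrac12\bigl|\nu+\tfrac1\sigma H(x_0-x)\bigr|^2
+(x-x_0)\cdot B_t-\tfrac t2|x-x_0|^2\Bigr\}P_K(dx).
\]
Fix $x_0$, and regard $\iota$ as a function of the standard Gaussian variables
$(\sqrt KH,\nu,B_t/\sqrt t)$. It is $C\sqrt{(1+t)K}$-Lipschitz on the convex
set $\{\|H\|_{\rm op}\le C,\ |\nu|^2\le CK\}$, whose complement has
probability at most $e^{-K}$. Its second moment is at most $C(1+t)^2K^2$.
Gaussian concentration, applied to a Lipschitz extension, shows that $\iota/K$
concentrates exponentially, uniformly in $x_0$, around
\[
d_K(x_0;n/K,t):=\EE[\iota(n,t)|x_0]/K.
\]

By~\eqref{eq:girsanov}, $0\le\partial_td_K\le2$. By convexity of relative
entropy, one more row increases $Kd_K$ by an amount in $[0,2/\sigma^2]$.
After linear interpolation in $n$, the random functions $d_K(x_0;\cdot)$
therefore lie in a set that is compact for locally uniform convergence.

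\emph{Step 2: conditioning.}
Let $d$ belong to the support of a subsequential limit of their laws.
By~\eqref{eq:stable}, $d(0,\cdot)=i$. A diagonal argument gives sets $E_K$
with $P_K(E_K)=e^{-o(K)}$ on which $d_K\to d$, uniformly in $x_0$.

Conditioning the prior on a set $E$ adds $\log[p(D)/p(D|E)]$ to the
information density. This term is at least $\log P_K(E)$. Under the
conditioned prior it exceeds $r$ with probability at most $e^{-r}$.
Hence the two estimates of the lemma hold under $P_K(\cdot|E_K)$, with $d$ in
place of $j$.

It now suffices to prove $d=j$. Indeed, then $d_K(x_0;\cdot)\to j$ in
probability, and the sets $E_K$ can be chosen with $P_K(E_K)\to1$.

\emph{Step 3: identification of $d$.}
By~\eqref{eq:immse}, $d$ is concave in $t$, and $v=2\partial_td$ takes values
in $[0,1]$. If $t>0$ and $d(a,\cdot)$ is differentiable at $t$, then
Lemma~\ref{lem:overlap} gives $V(\lfloor aK\rfloor,t)\to v(a,t)$ in
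probability. By Lemma~\ref{lem:row}(a),
\[
\EE\iota(n+1,t)-\EE\iota(n,t)=\EE\varphi(V)+O(\EE Y).
\]
We sum over $n$, integrate over $t$, and use~\eqref{eq:intY} and dominated
convergence. This gives $\partial_ad=\varphi(v)$ almost everywhere.

Along almost every line $r\mapsto(r,t+(a-r)g)$, the derivative of $d$ is
$\varphi(v)-gv/2\le\ell(g)$. Thus $d\le j$.

For the opposite inequality, let $d_\eta(a,t)$ and $v_\eta(a,t)$ be the
averages of $d$ and $v$ over $[t,t+\eta]$. Put
$e_\eta(a,t)=v(a,t)-v(a,t+\eta)$. Then $e_\eta\ge0$,
$\int e_\eta\,dt\le\eta$, and
$\partial_ad_\eta\ge\varphi(v_\eta)-Ce_\eta$. For $0\le r\le a$, solve
\[
\tau'(r)=-g(r),\qquad g(r)=\frac1{\sigma^2+v_\eta(r,\tau(r))},\qquad
\tau(a)=t'.
\]
The function $v_\eta$ is Lipschitz and nonincreasing in $t$. Hence
$t'\mapsto\tau(r)$ is Lipschitz, with derivative at least one. For almost
every $t'$, the derivative of $d_\eta$ along the solution is at least
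$\ell(g(r))-Ce_\eta$. Since $\ell$ is convex and $d_\eta(0,\cdot)\ge i$,
\[
d_\eta(a,t')\ge j(a,t')-C\int_0^ae_\eta(r,\tau(r))\,dr .
\]
The average of the last term over $t'\in[t,t+\sqrt\eta]$ is $O(\sqrt\eta)$.
Letting $\eta\to0$ gives $d\ge j$.
\end{IEEEproof}

Conditioning on $E_K$ changes the joint law of input and target by $o(1)$ in
total variation. It therefore changes every Bayes risk with bounded loss by
$o(1)$, uniformly in the target. It changes each mutual information in
Theorem~\ref{thm:exact}(a) by at most $o(1)\log J+\log2$.
We may thus prove Theorems~\ref{thm:main} and~\ref{thm:exact} for the
conditioned prior, and we do so.

\subsection{Choice of the interpolation line}
\label{sec:line}
Fix $a_1\in(0,\alpha+1]$ and $t_0>0$, and put $N_1=\lfloor a_1K\rfloor$.
Let $\eta\in(0,t_0/4)$ be small, and put $\delta=\sqrt\eta$.
Below, $o(1)$ refers to $K\to\infty$ with these parameters fixed, and is
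uniform in the target. The rate $c>0$ may depend on $\eta$, but the constants
$C$ do not.

We interpolate along a line on which $V$ is nearly constant. The line is
chosen depending on the target, so that it avoids any sharp threshold that the
target may have.

\begin{lemma}
\label{lem:line}
Let $\Phi_0(n,t)\in[0,1]$ be nondecreasing in $t$. There are
$t_1\in[2t_0,3t_0]$ and $v\in[0,1]$ with the following properties. Put
\[
g=1/(\sigma^2+v),\qquad \tau(a)=t_1+(a_1-a)g,\qquad \tau_n=\tau(n/K).
\]
Then $g$ attains the minimum in~\eqref{eq:j} at $(a_1,t_1)$, and
\begin{gather}
|j(a,\tau(a)+r)-j(a,\tau(a))-vr/2|\le C\eta^2
\qquad(0\le a\le a_1,\ |r|\le4\eta),\label{eq:flat}\\
\frac1K\sum_{n<N_1}\bigl[\Phi_0(n,\tau_n+\eta)-\Phi_0(n,\tau_n-\eta)\bigr]
\le C\eta.\label{eq:nothreshold}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Let $v(t)$ be twice the right derivative of the concave function
$j(a_1,\cdot)$. Put $\tau(a;t)=t+(a_1-a)/(\sigma^2+v(t))$. Then
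$\tau(a;t')-\tau(a;t)\ge t'-t$ for $t'>t$. The function
\[
\Theta(t)=-v(t)+\frac1K\sum_{n<N_1}\Phi_0\bigl(n,\tau(n/K;t)\bigr)
\]
is a sum of nondecreasing terms, with total variation at most $\alpha+2$.
By averaging, there is $t_1\in[2t_0,3t_0]$ at which $j(a_1,\cdot)$ is
differentiable and $\Theta(t_1+4\eta)-\Theta(t_1-4\eta)\le C\eta$.
Set $v=v(t_1)$. This gives~\eqref{eq:nothreshold}, and also~\eqref{eq:flat}
for $a=a_1$.

Let $g'$ attain the minimum at $(a_1,t_1)$. The concave function
$r\mapsto i(t_1+a_1g'+r)+a_1\ell(g')$ dominates $j(a_1,t_1+r)$, with equality
at $r=0$. It is therefore differentiable at zero, with slope $v/2$.
Stationarity in $g'$ gives $g'=g$.

By the definition of $j$ and the convexity of $\ell$,
\[
j(a_1,t_1+r)-(a_1-a)\ell(g)\le j(a,\tau(a)+r)\le i(\tau(0)+r)+a\ell(g).
\]
The right side is at most $i(\tau(0))+a\ell(g)+vr/2$. The left side is at
least the same expression minus $C\eta^2$. This proves~\eqref{eq:flat}.
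\end{IEEEproof}

As $(a_1,t_0)\to(\alpha,0)$, every limit point of $\tau_0=t_1+a_1g$ minimizes
$\mathcal F$. We always take $(a_1,t_0)$ close enough to $(\alpha,0)$ that
\begin{equation}
\gamma_-<\tau_0-\eta<\tau_0+\eta<\gamma_+ .
\label{eq:endpoint}
\end{equation}

Call $D$ \emph{regular} if
$\gb{\one\{|S_{11}-v|+|S_{12}|>C\delta\}}\le e^{-cK}$.
Let $n\le N_1$ and $|t-\tau_n|\le\eta$. By \eqref{eq:flat} and
Lemma~\ref{lem:macro}, Lemma~\ref{lem:overlap} applies with a constant
multiple of $\delta$ and an exponentially small $\pi$. Hence, for suitable $C$
and $c$, $D_{n,t}$ is regular except with probability $e^{-cK}$.
For regular $D$ and large $K$,
\begin{equation}
|1/s-g|\le C\delta,\qquad\|\Sigma\|_{\rm op}\le C\delta K.
\label{eq:regular}
\end{equation}
All functions of $D$ that we estimate by regularity are bounded by a power of
$K$, so irregular $D$ contribute $o(1)$.

Let $\rho(t)=\eta^{-1}\rho_1(t/\eta)$, where $\rho_1$ is a fixed smooth
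probability density supported in $[-1,1]$. For a function $\Phi(n,t)$ and a
random variable $X(n,t)$, define
\[
\bar\Phi(n)=\int\rho(t-\tau_n)\Phi(n,t)\,dt,\qquad
\avg{X}=\frac1K\sum_{n<N_1}\int\rho(t-\tau_n)\,\EE X(n,t)\,dt .
\]
The gain from exchanging SNR for one row is measured by
\[
\mathcal D\Phi=K\bigl[\Phi(n+1,t)-\Phi(n,t)\bigr]-g\,\partial_t\Phi(n,t).
\]
Suppose $|\Phi|\le C$. Since $\tau_{n+1}=\tau_n-g/K$, a Taylor expansion of
$\rho$ and an integration by parts give
\begin{equation}
\bar\Phi(N_1)-\bar\Phi(n)=\frac1K\sum_{n\le n'<N_1}
\int\rho(t-\tau_{n'})\,\mathcal D\Phi(n',t)\,dt+O\Bigl(\frac1{K\eta^2}\Bigr).
\label{eq:transport}
\end{equation}

For a target $f$, put
\[
F=\gb{f},\qquad\dot f=f-F,\qquad b=\gb{\dot f\dot x^T}.
\]
The Cauchy--Schwarz inequality gives $|b|^2\le\|\Sigma\|_{\rm op}$.
The filtering equation reads $dF=b\,dW$, so $\partial_t\EE|F|^2=\EE|b|^2$.
Let $\Delta=\gb{\dot fL}/\gb{L}$ be the change in $F$ caused by a new row, and
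let $G=\EE[|\Delta|^2|D]$. We choose the line for $\Phi_0=\EE|F|^2$.
Then, for large $K$,
\begin{equation}
\avg{|b|^2}\le C,\qquad\avg{KG}\le C,\qquad\avg{KY}\le C.
\label{eq:budget}
\end{equation}
The first bound follows from~\eqref{eq:nothreshold}. The second follows from
the first and~\eqref{eq:transport}, because
$\mathcal D\Phi_0=\EE[KG-g|b|^2]$. For the third, the concavity of $\EE\iota$,
Lemma~\ref{lem:macro} and~\eqref{eq:flat} give
$\EE V(n,\tau_n\pm\eta)=v+O(\eta)$, and we apply~\eqref{eq:intY}.

\subsection{Direct part of Theorem~\ref{thm:main}}
Let $\Psi:\RR^J\to\RR$ be smooth and convex. Assume that $\Psi$ and $\Psi'$
are bounded by $\Lambda$ on the unit ball. Assume also that $\Psi''$ and
$\Psi'''$ are bounded by $\Lambda$ everywhere, as multilinear forms.
We prove that
\begin{equation}
\EE\Psi\bigl(\EE[f|y,H]\bigr)\ge
\EE\Psi\bigl(\EE[f|z_{\gamma_-}]\bigr)-o(1),
\label{eq:convex}
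\end{equation}
uniformly in $J$, $f$ and $\Psi$ for fixed $\Lambda$.

Put $\Phi=\EE\Psi(F)$ and $M=b^T\Psi''(F)b\succeq0$. By It\^o's formula,
$\partial_t\Phi=\frac12\EE\tr M$. We compare $\Delta$ with the linear
predictor $\lambda=\tilde y\,bh/(s\sqrt K)$. By convexity and Taylor's
formula,
\begin{align*}
\Psi(F+\Delta)&\ge\Psi(F+\lambda)+\Psi'(F+\lambda)(\Delta-\lambda)\\
&\ge\Psi(F)+\Psi'(F)\Delta+\lambda^T\Psi''(F)\Delta
-\tfrac12\lambda^T\Psi''(F)\lambda
-\Lambda\bigl(|\lambda|^2|\Delta|+|\lambda|^3\bigr).
\end{align*}
We take expectations given $D$. We have
$\EE[\tilde y\dot f|D,h]=bh/\sqrt K$ and
$\EE[\tilde y^2|D,h]=\sigma^2+h^T\Sigma h/K$. Therefore
\begin{gather*}
\EE[\Delta|D]=0,\qquad
\EE[\lambda^T\Psi''\Delta|D]=\frac{\tr M}{sK},\\
\EE[\lambda^T\Psi''\lambda|D]=\frac{s\tr M+2\tr(M\Sigma)/K}{s^2K},\qquad
\EE[|\lambda|^4|D]\le\frac{C|b|^4}{K^2}.
\end{gather*}
For regular $D$, we use~\eqref{eq:regular} and $|b|^2\le C\delta K$ to obtain
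\begin{align*}
K\,\EE[\Psi(F+\Delta)-\Psi(F)|D]-\tfrac g2\tr M
&\ge-C|b|^2\bigl(\delta+\sqrt G+|b|/\sqrt K\bigr)\\
&\ge-C\sqrt\delta\,\bigl(|b|^2+KG\bigr).
\end{align*}
By \eqref{eq:transport} and \eqref{eq:budget},
$\bar\Phi(N_1)\ge\bar\Phi(0)-C\sqrt\delta-o(1)$. The function $\Phi$ is
nondecreasing in $t$, and $\eta$ is arbitrary. Using~\eqref{eq:endpoint}, we
conclude that
\begin{equation}
\Phi(N_1,4t_0)\ge\Phi(0,\gamma_-)-o(1).
\label{eq:withside}
\end{equation}
It remains to remove the weak scalar channels on the left side.

\begin{lemma}
\label{lem:simulate}
From $n$ rows and independent randomness one can construct a vector whose law
given $x_0$ is within $C\sqrt{tK/n}$ of the law of $z_t$ in total variation.
The constant depends only on $\sigma$.
\end{lemma}

\begin{IEEEproof}
Put $\epsilon^2=tK/n$; we may assume $\epsilon\le1$. Let
$s_0=\sigma^2+|x_0|^2/K$ and $\hat s=n^{-1}\sum_\mu y_\mu^2$.
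The event $\epsilon^2\hat s>1/2$ has probability at most $C\epsilon^2$.
Outside it, let
\[
\zeta=\frac{\epsilon}{\sqrt n}\sum_\mu y_\mu h_\mu
+\sqrt{1-\epsilon^2\hat s}\;\zeta',\qquad\zeta'\sim\NN(0,I_K).
\]
Given $x_0$ and $y$, this vector is Gaussian, with mean
$\sqrt t\,(\hat s/s_0)x_0$ and covariance
$I_K-\epsilon^2\hat s\,x_0x_0^T/(Ks_0)$. Its distance from
$\NN(\sqrt t\,x_0,I_K)$ is at most
$\sqrt{tK}\,|\hat s/s_0-1|+C\epsilon^2\hat s$.
Since $\EE|\hat s/s_0-1|\le\sqrt{2/n}$, the vector $\sqrt t\,\zeta$ has the
required property.
\end{IEEEproof}

For any observation $X$, the quantity $\EE\Psi(\EE[f|X])$ is the maximum of
$\EE[\Psi(e)+\Psi'(e)(f-e)]$ over functions $e(X)$ with values in the unit
ball. It is thus the value of a decision problem with bounded payoff.
Take $a_1<\alpha$, and apply Lemma~\ref{lem:simulate} to the $N-N_1$ unused
rows. This gives
\[
\Phi(N,0)\ge\Phi(N_1,4t_0)-C'\Lambda\sqrt{t_0/(\alpha-a_1)},
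\]
where $C'$ depends only on $\sigma$. Combining this with~\eqref{eq:withside}
and letting $t_0\to0$ proves~\eqref{eq:convex}.

The choice $\Psi(F)=|F|^2$ gives the direct part for the MMSE.
For~\eqref{eq:direct}, let $f$ be the indicator vector of $U$, so that
$1-\Pe=\EE\max_uF_u$. For an even integer $p\ge4$, let
\[
\Psi(F)=\Bigl(p^{-p}+\sum_uF_u^p\Bigr)^{1/p}.
\]
On the probability simplex, $0\le\Psi(F)-\max_uF_u\le2/p$.
By H\"older's inequality, the first three derivatives of $\Psi$ are bounded in
terms of $p$ alone. Now~\eqref{eq:direct} follows from~\eqref{eq:convex} on
letting $p\to\infty$.

\subsection{Converse part of Theorem~\ref{thm:main}}
Let $b_u^T$ be the rows of $b$, and put $A_u=\gb{\dot f_u\dot x\dot x^T}$.
Write $|A|^2=\sum_u|A_u|^2$ and $|\tr A|^2=\sum_u(\tr A_u)^2$.

\begin{lemma}
\label{lem:upper}
If $\eta$ is small and $D$ is regular, then
\[
KG\le g|b|^2+C\delta^{1/5}\bigl(|b|^2+KY\bigr)
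+\frac CK\bigl(|A|^2+|\tr A|^2\bigr)+o(1).
\]
\end{lemma}

\begin{IEEEproof}
We have $G=\EE_Q[|\gb{\dot fL}|^2/\gb{L}]$, and the integrand is at most
$4\gb{L}$. Let $\Omega=\{|\tilde y|\le K^{1/4}\}$. Its complement contributes
at most $e^{-c\sqrt K}$. On $\Omega$ we distinguish whether
$\gb{L}\ge1/(1+\epsilon)$, where $\epsilon=\delta^{1/5}$. This gives
\begin{equation}
G\le(1+\epsilon)\,\EE_Q\bigl[\one_\Omega|\gb{\dot fL}|^2\bigr]
+64\epsilon^{-4}\,\EE_Q\bigl[\one_\Omega(\gb{L}-1)^4\bigr]+e^{-c\sqrt K}.
\label{eq:split}
\end{equation}

We expand the two expectations with two and four replicas, respectively.
On $\Omega$ we have $L\le Ce^{C\sqrt K}$. Tuples of replicas for which some
$|w_l|$ or some off-diagonal $|S_{ll'}|$ exceeds $C\delta$ have posterior mass
$O(e^{-cK})$, so they are negligible. For the other tuples, the integrand
in~\eqref{eq:Gamma} is at most $Ce^{-y^2/(4s)}$. We may then remove
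$\one_\Omega$ at a cost $e^{-c\sqrt K}$. Moreover, each $\Gamma_{\mathcal I}$
is an analytic function of the variables $w_l$ and $S_{ll'}$, $l\ne l'$, near
the origin.

By~\eqref{eq:Gamma2},
\[
\Gamma_{12}=1+\frac{S_{12}}s+\frac{S_{12}^2}{s^2}+\frac{w_1w_2}{2s^2}
+O\bigl(\delta(S_{12}^2+w_1^2+w_2^2)\bigr).
\]
We multiply by $\dot f^1\cdot\dot f^2$ and average. The first expectation
in~\eqref{eq:split} is therefore
\[
\frac{|b|^2}{sK}+\frac{|A|^2}{s^2K^2}+\frac{|\tr A|^2}{2s^2K^2}
+O(\delta Y)+o(1/K).
\]

The second expectation is, up to $o(1/K)$, the posterior average over the
remaining tuples of
\[
\Xi=\sum_{\mathcal I\subset\{1,2,3,4\}}(-1)^{|\mathcal I|}\Gamma_{\mathcal I}.
\]
If all variables that carry the index $l$ vanish, then
$\Gamma_{\mathcal I\cup\{l\}}=\Gamma_{\mathcal I}$, and hence $\Xi=0$.
Every monomial in the Taylor series of $\Xi$ thus carries all four indices.
The only such monomials of degree at most two are $S_{12}S_{34}$ and its
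permutations, and their posterior averages vanish. The second expectation is
therefore $O(\delta Y)+o(1/K)$. The lemma now follows from \eqref{eq:split}
and \eqref{eq:regular}.
\end{IEEEproof}

We first show that the term $|A|^2/K$ is negligible. The filtering equation
gives $db_u=A_u\,dW-\Sigma b_u\,dt$, so
\[
\partial_t\EE|b|^2=\EE\bigl[|A|^2-2\tr(b\Sigma b^T)\bigr].
\]
We integrate against $\rho$, integrate by parts, and use
$\int\EE|b|^2dt\le1$. This gives
$\avg{|A|^2}\le2\avg{\tr(b\Sigma b^T)}+C/\eta^2$.
By \eqref{eq:regular} and \eqref{eq:budget},
\begin{equation}
\avg{Z}\le C\delta+o(1),\qquad
Z:=\frac{|b|^2+|A|^2+\tr(b\Sigma b^T)}K .
\label{eq:Z}
\end{equation}

The term $|\tr A|^2/K$ is not negligible. It measures what a row reveals about
$f$ through the residual energy $|x_0-m|^2$. To bound it, put
\[
\xi(x)=\frac{|z_t-tx|^2-tK}{t\sqrt{2K}} .
\]
Expanding $|z_t-tx|^2$ around $x=m$, and using $z_t-tm=B_t+t\dot x_0$, gives
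\[
t\tr A_u=-\sqrt{2K}\,\gb{\dot f_u\xi}-2\,(b_u\cdot B_t-t\tr A_u)
-2t\,b_u\cdot\dot x_0 .
\]
The Jacobian of $b_u$ with respect to $B_t$ is $A_u$, so~\eqref{eq:stein}
bounds the middle term. Also
$\sum_u\EE(b_u\cdot\dot x_0)^2=\EE\tr(b\Sigma b^T)$. Hence, for $t\ge t_0$,
\[
\EE|\tr A|^2/K\le C\,\EE\bigl[\gb{|\dot f|^2}\,\xi(x_0)^2\bigr]+C\,\EE Z .
\]

Put $\mathcal E(n,t)=\mmse(f|D_{n,t})$. The variable $\gb{|\dot f|^2}$ lies in
$[0,1]$ and has mean $\mathcal E$. The variable $\xi(x_0)$ is a standardized
$\chi^2_K$ variable. By the central limit theorem and uniform integrability,
uniformly in $r\ge0$,
\[
\EE\bigl[\gb{|\dot f|^2}\,\xi(x_0)^2\bigr]\le r\mathcal E+Ce^{-r/4}+o(1).
\]
With $r=4\log(3/\mathcal E)$, this is at most $C\omega(\mathcal E)+o(1)$,
where $\omega(e)=e\log(3/e)$. The function $\omega$ is concave and increasing
on $[0,1]$.

Now $-\mathcal D\mathcal E=\EE[KG-g|b|^2]$. We combine Lemma~\ref{lem:upper}
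with \eqref{eq:transport}, \eqref{eq:budget}, \eqref{eq:Z} and Jensen's
inequality. For every $n<N_1$ we obtain
\[
\bar{\mathcal E}(n)\le\Upsilon_0
+\frac{C_1}K\sum_{n<n'<N_1}\omega\bigl(\bar{\mathcal E}(n')\bigr),\qquad
\Upsilon_0=\bar{\mathcal E}(N_1)+C\delta^{1/5}+o(1).
\]
Here the term $n'=n$ has been absorbed in $o(1)$, and $C_1$ depends only on
$\alpha$, $\sigma$ and $t_0$.

Put $\kappa=e^{-C_1(\alpha+1)}$. We claim that
$\bar{\mathcal E}(0)\le3\Upsilon_0^\kappa$. We may assume that the right side
is less than one. The solution of $\Upsilon'=C_1\omega(\Upsilon)$ with
$\Upsilon(0)=\Upsilon_0$ is $\Upsilon(r)=3(\Upsilon_0/3)^{\exp(-C_1r)}$.
It increases and stays below $3\Upsilon_0^\kappa$ for $r\le\alpha+1$.
Downward induction on $n$ gives
$\bar{\mathcal E}(n)\le\Upsilon((N_1-n)/K)$, which proves the claim.

Finally, fix $a_1>\alpha$ and $t_0$ so that~\eqref{eq:endpoint} holds.
For large $K$ we have $\bar{\mathcal E}(N_1)\le\mmse(f|y,H)$ and
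$\bar{\mathcal E}(0)\ge\mmse(f|z_{\gamma_+})$. Since $\kappa$ does not depend
on $\eta$, we may let $\eta\to0$, and obtain
\[
\mmse(f|z_{\gamma_+})\le3\,\mmse(f|y,H)^\kappa+o(1).
\]
For the indicator vector of $U$ we have $\Pe\le\mmse\le2\Pe$, which
gives~\eqref{eq:converse}. Theorem~\ref{thm:main} is proved.

\subsection{Proof of Theorem~\ref{thm:exact}}
(a) Put $\mathcal J(n,t)=I(U;D_{n,t})$, and choose the line for
$\Phi_0=\mathcal J/\log J$. Let $m_U$, $V_U$ and $Y_U$ refer to the posterior
given $(D,U)$. Put $e=|m_U-m|^2/K$ and
$\hat w=\EE[|\dot x_0|^2/K-V\,|\,D,U]$. Then
\[
V-V_U=e-\hat w,\qquad\EE[\hat w|D]=0,\qquad\EE\hat w^2\le\EE Y.
\]
Since $\mathcal J=I(x_0;D)-I(x_0;D|U)$, identity~\eqref{eq:immse} gives
$\partial_t\mathcal J=\frac K2\EE e$. Lemma~\ref{lem:row}(a), applied to both
posteriors, gives
\begin{align*}
\mathcal J(n+1,t)-\mathcal J(n,t)
&=\EE[\varphi(V)-\varphi(V_U)]+O(\EE[Y+Y_U])\\
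&=\EE\frac e{2s}+O\bigl(\EE[e^2+Y+Y_U]\bigr).
\end{align*}
Because $\log J=o(K)$, Lemma~\ref{lem:overlap} gives exponentially small
bounds for both posteriors when $|t-\tau_n|\le\eta$. Hence $V-V_U$, $\hat w$
and $e$ are $O(\delta)$, except with exponentially small probability.
It follows that
\[
|\mathcal D\mathcal J|\le C\delta\,\partial_t\mathcal J
+CK\,\EE[Y+Y_U]+o(1).
\]
We apply~\eqref{eq:intY} to the prior and to its conditional laws given $U$.
This gives $\avg{K(Y+Y_U)}\le C/\eta$. By \eqref{eq:nothreshold} and
\eqref{eq:transport},
\[
|\bar\Phi_0(N_1)-\bar\Phi_0(0)|\le C\delta+\frac C{\eta\log J}+o(1).
\]
The choice $a_1>\alpha$ yields the upper bound. The choice $a_1<\alpha$ yields
the lower bound, after we apply Lemma~\ref{lem:simulate} and let $t_0\to0$.
Here we use that a simulation error $\epsilon$ in total variation changes the
information about $U$ by at most $\epsilon\log J+\log2$.

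(b) Let $\Psi(r)=\sqrt{\epsilon^2+r^2}$. Both $\Psi$ and $r^2/\epsilon-\Psi$
are convex. Fix $\gamma_-<\gamma^*$, and let $X$ be either $(y,H)$ or
$z_{\gamma^*}$. Write $m_k=\EE[x_{0k}|X]$ and
$m_k^-=\EE[x_{0k}|z_{\gamma_-}]$. We use~\eqref{eq:convex} in the first case
and Jensen's inequality in the second. Uniformly in $k$,
\begin{equation}
-o(1)\le\EE\Psi(m_k)-\EE\Psi(m_k^-)
\le\epsilon^{-1}\bigl(\EE m_k^2-\EE(m_k^-)^2\bigr)+o(1).
\label{eq:squeeze}
\end{equation}
The average over $k$ of the last difference is the difference of the two
MMSEs per user.

Put $v^*=2i'(\gamma^*)$. By concavity, $\EE V(0,\gamma^*)\to v^*$.
Likewise $\limsup_K\EE V(0,\gamma_-)$ tends to $v^*$ as
$\gamma_-\uparrow\gamma^*$. For the vector channel,
$\liminf_K\EE V(N,0)\ge2\partial_tj(\alpha,t)$ for almost every $t>0$.
As in the proof of Lemma~\ref{lem:line}, this derivative equals
$1/g-\sigma^2$, where $g$ attains the minimum in~\eqref{eq:j}. By uniqueness
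of $\gamma^*$, it tends to $v^*$ as $t\to0$.

Thus the average absolute value of the middle term in~\eqref{eq:squeeze}
vanishes as $K\to\infty$ and then $\gamma_-\uparrow\gamma^*$, for both choices
of $X$. Since $\Pe(x_{0k}|X)=(1-\EE|m_k|)/2$ and
$0\le\Psi(r)-|r|\le\epsilon$, the assertion follows.

\subsection{Proof of Theorem~\ref{thm:counter}}
Let $p\in(0,1/4)$ be small, and put $\sigma^2=p$ and $\alpha=p^{3/2}$.
Let $x_{01}$ be uniform on $\{\pm1\}$. Given $x_{01}$, and for large $K$, let
the other inputs be i.i.d.\ in $\{\pm1\}$ with
\[
\PP(x_{0k}=-1|x_{01})=p+\theta x_{01}/\sqrt K .
\]
For fixed $p$ and $\theta$, the logarithm of the density of this prior with
respect to the i.i.d.\ prior of parameter $p$ is uniformly of order $\sqrt K$.
By the law of large numbers, \eqref{eq:stable} holds with the function $i$ of
the i.i.d.\ prior.

The scalar MMSE $v=2i'$ satisfies
$|v'|=\EE[\operatorname{Var}(x|z)^2]\le v$. The map
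$\gamma\mapsto\alpha/(\sigma^2+v(\gamma))$ thus has Lipschitz constant at most
$\alpha/(4\sigma^2)<1$. Hence $\gamma^*$ is unique, and
$\gamma^*\le\alpha/\sigma^2=\sqrt p$.

On the vector channel, use the statistic $T=|y-H\one|^2/N$, where $\one$ is
the all-ones vector. If $x_0$ has $n_-$ negative elements, the entries of
$y-H\one$ are i.i.d.\ $\NN(0,p+4n_-/K)$. Given $x_{01}$, the variable
$\sqrt K(T-5p)$ is therefore asymptotically normal, with mean
$4\theta x_{01}$ and variance
\[
50p^2/\alpha+16p(1-p)\le66\sqrt p .
\]
Its sign has limiting error probability at most
$\exp(-\theta^2/(9\sqrt p))$.

On the scalar channels with SNR $\gamma$, consider the relative entropy $r$
between the output laws given $x_{01}=1$ and given $x_{01}=-1$.
The first channel contributes $2\gamma$. For each of the others, the
$\chi^2$-divergence gives the bound $8\theta^2(e^{4\gamma}-1)/K$. Thus
\[
r\le2\gamma+8\theta^2(e^{4\gamma}-1).
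\]
Take $\gamma=\gamma^*/\epsilon\le\sqrt p/\epsilon$. If $p$ is small, depending
only on $\epsilon$, then $r\le\epsilon^2\theta^2$ and $9\sqrt p\le\epsilon$.
The inequalities of Pinsker and of Bretagnolle--Huber give
$\Pe\ge\max\{\frac12-\sqrt r,\frac14e^{-r}\}$. This proves the theorem.

\subsection{Proof of Corollary~\ref{cor:codes}}
\label{sec:codes}
For a linear code, $d_K(x_0;0,t)$ does not depend on the codeword, by symmetry
under sign changes. Step~1 of Lemma~\ref{lem:macro} does not
use~\eqref{eq:stable}. It shows that every subsequence has a further
subsequence along which~\eqref{eq:stable} holds. It suffices to argue along
such a subsequence.

Define $\gamma_R$ by $C_{\rm b}(\gamma_R)=R$. Fano's inequality gives $i=R$ on
$[\gamma_R,\infty)$. The difference $KC_{\rm b}(\gamma)-I(x_0;z_\gamma)$ is
the relative entropy between the output laws for the code and for uniform
inputs. It is therefore nonnegative and nondecreasing in $\gamma$.
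Hence $i=\min\{R,C_{\rm b}\}$, as observed in~\cite{PSS}.

Since $R<C^*$, the potential $\mathcal F$ has the unique minimizer
$\gamma^*=\alpha/\sigma^2$. Also $C_{\rm b}(\gamma^*)\ge C^*>R$, so
$\gamma^*>\gamma_R$. Apply~\eqref{eq:direct} with $U=x_0$ and
$\gamma_-\in(\gamma_R,\gamma^*)$.

\section{Conclusion}
We have compared the Gaussian linear vector channel with its decoupled scalar
channels, for power-limited, information-stable priors and arbitrary targets.
Below the replica SNR, the scalar channels give an asymptotic performance
guarantee for every target. Above it, they recover reliably every target that
the vector channel recovers reliably. Exact microscopic decoupling can still
fail, because the vector channel also measures the residual energy of the
input.

Our results concern Bayes-optimal detection, averaged over a Gaussian channel
matrix. They give no rate for $\epsilon_K$ and no efficient detector.
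The mismatched detectors, non-Gaussian matrices and nonlinear outputs allowed
in~\cite{NT} are not treated here.

\end{document}
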